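# Minimal Exact Representation of the Moments of Resubstitution and Leave-one-out for Linear Discriminant Analysis in the Heteroskedastic Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many Gaussian variates are needed to represent exactly the moments of resubstitution and leave-one-out for linear discriminant analysis (LDA). The known second-order formulas in the univariate heteroskedastic model use 3-variate and 4-variate probabilities. We show that bivariate probabilities suffice, and that dimension $2\lceil k/2\rceil$ suffices for all moments of order $k$, including those mixed with the actual error. If both class sizes exceed $k$, then for all but finitely many variance ratios this dimension is necessary for the $k$th moment of either estimator. The lower bound allows elementary functions, nesting, and implicit equations. With two or more features, and the known average covariance matrix in the discriminant, no dimension suffices. Along a one-parameter family of covariance matrices, neither the expected errors nor the biases have any such formula.

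*Key words:* Linear Discriminant Analysis, Error Estimation, RMS, Heteroskedasticity, Orthant Probabilities, Differential Galois Theory.

## 1 Introduction

A reported classification error is useful only if the accuracy of the estimator is known. With small samples, this calls for finite-sample knowledge of the estimator's moments and of its mixed moments with the actual error. The first two orders give the bias and the RMS. Higher orders describe the shape of the deviation.

For LDA in the Gaussian model, exact results depend strongly on the number of features. With one feature, Hills [1] expressed expected errors through bivariate Gaussian probabilities. Zollanvari, Braga-Neto and Dougherty obtained joint distributions of actual and estimated errors [2]. They then found all second-order moments under unequal variances [3], using 3-variate probabilities for resubstitution and 4-variate probabilities for leave-one-out. With several features, the moments are usually given through other distributions [4], stochastic representations [5], or asymptotic approximations [6]. The conclusion of [3] proposes extending its results to several features with known, distinct covariance matrices.

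Here we ask how far the representation of [3] can be simplified and extended. In the univariate model, we reduce all second-order moments to bivariate probabilities and give formulas of dimension $2\lceil k/2\rceil$ for every order $k$. We prove that this is minimal when the class sizes exceed $k$, apart from finitely many variance ratios. In the multivariate model, we prove that the proposed extension is impossible in terms of finitely many orthant probabilities, already for the bias, when the discriminant uses the average of the known covariance matrices.

The tools have earlier sources. The differential equations for orthant probabilities are due to Plackett [7] and Koyama and Takemura [8]. Our treatment of nested formulas adapts Ax's argument with differential forms [9], using connection forms as in [10]. The closest general obstruction we know is that of Jaoui and Kirby [11] for implicit formulas in the exponential function. Monodromy is a classical obstruction to closed forms [12]. We know of no earlier lower bound of this kind for error estimators.

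Section 2 fixes notation and Section 3 defines the admissible formulas. Section 4 gives the reduced representation. Sections 5 and 6 establish minimality for the moments and the RMS, and Section 7 treats the multivariate model. The Appendix contains the proofs.

## 2 Linear Discriminant Analysis and Error Estimation

The sample $S_n$ has $n=n_0+n_1$ independent points, of which a fixed number $n_c\ge2$ come from $N(\mu_c,\Sigma_c)$, $c=0,1$. With class sample means $\bar X_0,\bar X_1$, LDA assigns $X$ to class 0 when

$$W(X)=\Big(X-\frac{\bar X_0+\bar X_1}{2}\Big)^T\Sigma^{-1}(\bar X_0-\bar X_1)>0, \tag{1}$$

and to class 1 otherwise. The actual error $\epsilon$ is the misclassification probability given $S_n$, under class probabilities $\alpha_0,\alpha_1>0$. The resubstitution estimator $\hat\epsilon^r$ is the fraction of sample points misclassified. The leave-one-out estimator $\hat\epsilon^l$ is the fraction misclassified when each point is omitted from its own class mean.

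In the *univariate model* the variances are $\sigma_0^2,\sigma_1^2$, and the positive factor $\Sigma^{-1}$ is irrelevant. Put

$$\mu=\mu_0-\mu_1,\qquad \rho=\frac{\sigma_0^2}{\sigma_1^2},\qquad D=\bar X_0-\bar X_1,\qquad v=\operatorname{Var}D=\frac{\sigma_0^2}{n_0}+\frac{\sigma_1^2}{n_1}.$$

For a sample point $X_i$ of class $c$, let $\xi_i=2(-1)^c(X_i-\bar X_c)$ and $\gamma_c=1/(2n_c-2)$, and define

$$R_i=D+\xi_i,\qquad U_i=D+(1+\gamma_c)\xi_i,\qquad V_i=D-\gamma_c\xi_i. \tag{2}$$

For an independent test point $X$ of class $c$, let $T_c=(-1)^c(2X-\bar X_0-\bar X_1)$.

The variables $D,R_i,U_i,V_i,T_c$ all have mean $\mu$. The residuals $\xi_i$ are independent of $(D,T_0,T_1)$, and are independent between classes. Within class $c$ they have variance $4\sigma_c^2(1-1/n_c)$ and covariance $-4\sigma_c^2/n_c$.

## 3 Criteria for Exact Representation

The performance measures are

$$\mathrm{Bias}[\hat\epsilon]=E[\hat\epsilon-\epsilon],\qquad \mathrm{Var}_d[\hat\epsilon]=\operatorname{Var}(\hat\epsilon-\epsilon),\qquad \mathrm{RMS}[\hat\epsilon]^2=\mathrm{Bias}[\hat\epsilon]^2+\mathrm{Var}_d[\hat\epsilon].$$

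We regard these and the moments as functions of one model parameter $t$, the others being fixed.

**Definition.** Let $d\ge1$. An analytic function $f(t)$ is *$d$-representable* if, on some real interval, it is a component of an analytic solution $y(t)\in\mathbb C^N$ of $N$ equations with invertible Jacobian in $y$. Each equation must have one of three forms:

1. A polynomial in $(t,y)$ with complex coefficients equals zero.
2. $y_a=\exp(y_b)$.
3. $y_a=P(Z>0)$, where $Z$ is a nonsingular Gaussian vector of dimension at most $d$ whose mean and covariance entries are real-valued components of $y$.

The *Gaussian dimension* of $f$ is the least such $d$, or $\infty$ if there is none.

Every finite formula built from algebraic operations, elementary functions, and Gaussian distribution functions of dimension at most $d$ gives a triangular system of this kind. Inverse functions, such as Gaussian quantiles, are also covered. The length of the formula and its constants may depend on the sample sizes and on all fixed parameters.

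Singular Gaussian vectors add nothing. After constant coordinates are deleted, an affine relation among the $Z_i$ makes one sign pattern of the coordinates involved impossible. Expanding the indicator of that pattern expresses $P(Z>0)$ through orthant probabilities of proper subvectors. Thus the formulas of [3] are 4-representations.

## 4 Reduced Representation of the Moments

Write $\chi(Y)=I_{\{YD<0\}}$ and $\nu(Y,Y')=P(YY'<0)$. For a Gaussian pair, $\nu$ is the sum of two bivariate orthant probabilities.

**Theorem 1.** *In the univariate model, almost surely,*

$$\epsilon=\sum_{c}\alpha_cE[\chi(T_c)\mid S_n],\qquad \hat\epsilon^r=\frac1n\sum_i\chi(R_i),\qquad \hat\epsilon^l=\frac1n\sum_i\big[\chi(U_i)+\chi(V_i)\big]. \tag{3}$$

*Every moment of total order $k$ of $(\epsilon,\hat\epsilon^r,\hat\epsilon^l)$ is a finite linear combination of 1 and Gaussian orthant probabilities of dimension at most $2\lceil k/2\rceil$. In particular, if $\eta=\sum_aw_aE[\chi(Y_a)\mid S_n]$ and $\eta'=\sum_bw'_bE[\chi(Y'_b)\mid S_n]$ are linear combinations of the quantities in (3), written with independent test points, then*

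$$E[\eta\eta']=\frac12\sum_{a,b}w_aw'_b\big[\nu(Y_a,D)+\nu(Y'_b,D)-\nu(Y_a,Y'_b)\big]. \tag{4}$$

*Proof.* See Section 9.

Formula (4) replaces Theorems 2 and 4–7 of [3]. By exchangeability, its number of distinct terms is bounded independently of $n$. The 4-variate probabilities used in [3] for second moments suffice for all third and fourth moments.

## 5 Resubstitution and Leave-one-out Error Estimators

**Theorem 2.** *In the univariate model, fix $k\ge1$ and $n_0,n_1>k$. For all but finitely many $\rho$, both $E[(\hat\epsilon^r)^k]$ and $E[(\hat\epsilon^l)^k]$, as functions of $\mu$, have Gaussian dimension exactly $2\lceil k/2\rceil$.*

*Proof.* See Section 11.

Exceptional ratios do occur. If $n_0=n_1=m$ and $\sigma_0^2+\sigma_1^2=4(m-1)\sigma_0\sigma_1$, then $E[\hat\epsilon^r]$ has Gaussian dimension 1. This is checked at the end of Section 11.

## 6 RMS

Write $\hat\epsilon-\epsilon=\sum_aw_aE[\chi(Y_a)\mid S_n]$ using (3). The total weight $w=\sum_aw_a$ is 0 for resubstitution and 1 for leave-one-out. By (4),

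$$\mathrm{RMS}[\hat\epsilon]^2=w\sum_aw_a\nu(Y_a,D)-\frac12\sum_{a,b}w_aw_b\,\nu(Y_a,Y'_b), \tag{5}$$

where the prime replaces a test point by an independent copy.

**Theorem 3.** *In the univariate model, fix $n_0,n_1\ge3$. For all but finitely many $\rho$, the RMS of either estimator, as a function of $\mu$, has Gaussian dimension exactly 2. If $n_0=n_1$, then $\rho=1$ is not exceptional.*

*Proof.* See Section 12.

### 6.1 Evaluation at Bayes error one half

The sample sizes in [3] are computed at $\mu=0$, $\rho=1$ and $n_0=n_1=m$, where $\epsilon=1/2$. A centered Gaussian pair with correlation $r$ has expected sign product $(2/\pi)\arcsin r$. Put $h=2m-2$ and

$$A(a,b;z)=\frac2\pi\arcsin\frac{1+zab}{\sqrt{(1+ha^2)(1+hb^2)}}.$$

Squaring $2\hat\epsilon-1$ in (3) gives

$$\mathrm{RMS}[\hat\epsilon^r]^2=\frac1{8m}\Big(1+\frac2\pi\arcsin\frac1{2m-1}\Big),$$

$$4\,\mathrm{RMS}[\hat\epsilon^l]^2=1-2\sum_aA(a,0;0)+\frac1{2m}\sum_{a,b}\big[A(a,b;h)+(m-1)A(a,b;-2)+mA(a,b;0)\big],$$

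where $a,b\in\{1+1/h,\,-1/h\}$. At $m=20$ the two RMS values are 0.080 and 0.145, as reported in [3].

## 7 The Multivariate Model

Let there be $p\ge2$ features, and let (1) use the known matrix $\Sigma=(\Sigma_0+\Sigma_1)/2$. Consider

$$\mu_0=\mu_1,\qquad \Sigma_0=\operatorname{diag}(t,\tau,2\tau,\dots,2\tau),\qquad \Sigma_1=2I-\Sigma_0,\qquad 0<t<2. \tag{6}$$

**Theorem 4.** *Fix $p\ge2$, $n_0,n_1\ge2$, and any sufficiently small $\tau>0$. In the model (6), every nontrivial constant linear combination of $E[\epsilon]$, $E[\hat\epsilon^r]$ and $E[\hat\epsilon^l]$ has infinite Gaussian dimension as a function of $t$. In particular, this holds for both biases. For either estimator, there is no interval on which the RMS and the deviation variance are both representable.*

*Proof.* See Section 13.

The obstruction is visible when $p=2$ and $n_0=n_1=m$. Integrating over the length of $\bar X_0-\bar X_1$ gives the expected class-0 resubstitution error as

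$$\frac12-\frac1\pi\int_0^{\pi/2}\big[1+2(m-1)(t\cos^2\varphi+\tau\sin^2\varphi)\big]^{-1/2}d\varphi,$$

which involves a complete elliptic integral.

## 8 Conclusion

In the univariate model, moments of orders $1,2,3,4,\dots$ need Gaussian dimensions $2,2,4,4,\dots$, under the conditions of Theorem 2. With several features and known, distinct covariance matrices, no finite formula of this type covers even the first moments.

These bounds do not restrict infinite series or numerical integration. They leave open the multivariate discriminant with estimated covariance, and the multivariate RMS taken by itself.

# Appendix

## 9 Proof of Theorem 1

We ignore ties, which have probability zero. By (1), a test point of class $c$ is misclassified when $T_cD<0$, and $X_i$ is misclassified when $R_iD<0$.

Deleting $X_i$ changes $D$ to $V_i$ and $R_i$ to $U_i$, so a leave-one-out error occurs when $U_iV_i<0$. By (2), $D$ is a convex combination of $U_i$ and $V_i$. If they have the same sign, $D$ shares it. Otherwise exactly one differs in sign from $D$. Hence

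$$I_{\{U_iV_i<0\}}=\chi(U_i)+\chi(V_i),\qquad \chi(U_i)\chi(V_i)=0, \tag{7}$$

which proves (3).

Use independent test points in different factors. A moment of order $k$ is then a linear combination of expectations of

$$\prod_{a=1}^k\chi(Y_a)=2^{-k}\sum_{S\subset\{1,\dots,k\}}(-\operatorname{sgn}D)^{|S|}\prod_{a\in S}\operatorname{sgn}Y_a. \tag{8}$$

A term contains $|S|$ signs if $|S|$ is even, and $|S|+1$ signs otherwise. Substituting $\operatorname{sgn}Y=2I_{\{Y>0\}}-1$ gives the dimension bound. Finally, (4) follows from $2\chi(Y)\chi(Y')=\chi(Y)+\chi(Y')-I_{\{YY'<0\}}$. ∎

## 10 Auxiliary Lemmas

Write $\partial=d/dt$. A Picard–Vessiot field $L$ is generated over $\mathbb C(t)$ by a fundamental matrix of a linear differential system with rational coefficients. Its differential automorphisms over $\mathbb C(t)$ form a linear algebraic group $G$, which contains analytic continuation along loops. The Lie algebra $\mathfrak g$ of $G$ consists of the $\mathbb C(t)$-derivations of $L$ that commute with $\partial$. Its dimension is the transcendence degree of $L$ over $\mathbb C(t)$ [13, Chapters 1 and 5].

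**Lemma 1.** *If $f\in L$ is $d$-representable and $\delta_1,\dots,\delta_{d+1}\in[\mathfrak g,\mathfrak g]$, then $[\delta_1,[\delta_2,\dots,[\delta_d,\delta_{d+1}]\dots]]$ annihilates $gf$ for every $g\in G$.*

*Proof.* **A triangular system.** Let $Z\sim N(m,C)$ be nonsingular, of dimension $\ell\le d$. For $S,T\subset\{1,\dots,\ell\}$, put

$$\Gamma_{ST}=\Big(\prod_{i\in S}\frac{\partial}{\partial m_i}\Big)P(Z_j>0\text{ for all }j\in T).$$

This vanishes unless $S\subset T$. In that case it is the integral of the density $\phi$ over $\{z_S=0,\ z_{T\setminus S}>0\}$. Thus $\Gamma$ is triangular with positive diagonal.

For $j\notin S$, we have $\partial\Gamma_{ST}/\partial m_j=\Gamma_{S\cup\{j\},T}$. The identity $C\nabla_m\phi=(z-m)\phi$ gives

$$\sum_jC_{ij}\,\partial\Gamma_{ST}/\partial m_j=-m_i\Gamma_{ST}\qquad(i\in S),$$

which determines the remaining derivatives in $m$. Derivatives in $C$ are constant multiples of second derivatives in $m$. Consequently $\mathrm d\Gamma=A\Gamma$, where $A$ is a triangular matrix of rational one-forms, regular for positive definite $C$. Since $\Gamma$ is invertible, $\mathrm dA=A\wedge A$.

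An equation $y_a=\exp(y_b)$ gives a $1\times1$ system of the same kind, with $\Gamma=y_a$ and $A=\mathrm dy_b$.

**Invariant forms.** Shrink the interval so that $L$ and the representation lie in its field $F$ of meromorphic functions. From now on, $\mathrm d$ denotes the Kähler differential of $F$ over $\mathbb C$. Let $\mathcal V$ be the complex vector space of one-forms $\omega$ with $\omega(\partial)=0$ and $\mathrm d\omega(\partial,\cdot)=0$. The Lie derivative along $\partial$ annihilates these forms.

Elements of $\mathcal V$ that are independent over $\mathbb C$ are independent over $F$. Indeed, take a shortest relation $\sum c_i\omega_i=0$ with $c_1=1$. Its Lie derivative $\sum c_i'\omega_i=0$ is shorter, so all $c_i$ are constant. We may therefore regard $F\otimes\mathcal V$ and $\Lambda^2\mathcal V$ as spaces of forms.

For each nonpolynomial equation, substitute $y(t)$ into $\Gamma$ and $A$, and set

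$$\theta=\Gamma^{-1}(\mathrm d\Gamma-A\Gamma).$$

The chain rule gives $\theta(\partial)=0$. The identity $\mathrm dA=A\wedge A$ survives substitution because $A$ is rational, and it gives $\mathrm d\theta=-\theta\wedge\theta$. The entries of all these matrices therefore span a finite-dimensional space $\mathcal W\subset\mathcal V$ with $\mathrm d\mathcal W\subset\Lambda^2\mathcal W$.

The linearization of each defining equation is zero or an entry of some $\Gamma\theta$. Inverting the Jacobian yields

$$\mathrm df-f'\mathrm dt\in F\otimes\mathcal W. \tag{9}$$

Define a bracket on the dual space $\mathcal W^*$ by $\omega([x,y])=-\mathrm d\omega(x,y)$. Then $\theta([x,y])=[\theta(x),\theta(y)]$, so $\mathcal W^*$ embeds in a product of the triangular matrix algebras above. Commutators there have zero diagonal. A product of $d+1$ commutators vanishes, because a chain of subsets has at most $d$ strict inclusions. Thus brackets of the form in the lemma vanish in $\mathcal W^*$.

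**Comparison with $\mathfrak g$.** A basis $x_1,\dots,x_r$ of $\mathfrak g$ is independent over $L$, by the shortest-relation argument applied to commutation with $\partial$. Hence $\partial,x_1,\dots,x_r$ is a basis of the derivations of $L$ over $\mathbb C$. Let $\mathrm dt,\omega_1,\dots,\omega_r$ be the dual basis.

The $\omega_j$ span a copy of $\mathfrak g^*$ in $\mathcal V$, and $\mathrm d\omega_j(x,y)=-\omega_j([x,y])$ for $x,y\in\mathfrak g$. Also $\mathrm df-f'\mathrm dt=\sum_j(x_jf)\omega_j$. By (9), this form lies in $F\otimes\mathcal U$, where $\mathcal U=\mathcal W\cap\mathfrak g^*$.

We have $\mathrm d\mathcal U\subset\Lambda^2\mathcal W\cap\Lambda^2\mathfrak g^*=\Lambda^2\mathcal U$. So $\mathcal U^*$ is a quotient Lie algebra of both $\mathcal W^*$ and $\mathfrak g$. The stated bracket therefore vanishes on $\mathcal U$ and annihilates $f$. The set of such brackets is invariant under conjugation by $G$, so they annihilate every $gf$. ∎

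Call a positive number a *letter*, and a finite sequence of letters a *word*. The *mass* of a word is the sum of its letters. Define

$$e_b(\mu)=\sqrt{2b/\pi}\,e^{-b\mu^2/2},\qquad I_\emptyset=1,\qquad I_{b_1\cdots b_\ell}(\mu)=\int_0^\mu e_{b_1}(s)I_{b_2\cdots b_\ell}(s)\,ds.$$

**Lemma 2.** *Let $Z\sim N(\mu m,C)$ be nonsingular, of dimension $\ell$. For an ordering of its coordinates, let $a_r\mu$ be the ratio of mean to standard deviation of the $r$th coordinate, given that the preceding ones vanish. Then*

$$E\prod_i\operatorname{sgn}Z_i=\sum_{\text{orderings}}\Big(\prod_r\operatorname{sgn}a_r\Big)I_{a_1^2\cdots a_\ell^2}+\text{a constant linear combination of shorter words},$$

*where orderings with some $a_r=0$ are omitted. If $S$ is the set of the first $r$ coordinates, then $a_1^2+\dots+a_r^2=m_S^TC_{SS}^{-1}m_S$.*

*Proof.* The derivative in $\mu$ is $\sum_i2m_i\phi_i(0)E[\prod_{j\ne i}\operatorname{sgn}Z_j\mid Z_i=0]$, where $\phi_i$ is the density of $Z_i$. Conditional means remain proportional to $\mu$, so induction gives the expansion. Factoring the density of $Z_S$ at zero into conditional densities gives the last identity. ∎

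**Lemma 3.** *Let $f$ be a constant linear combination of the $I_{\mathbf b}$ of length at most $d$, where $d\ge2$. Suppose that $b_1\cdots b_d$ has a nonzero coefficient, while $b_{\pi(1)}\cdots b_{\pi(d)}$ has coefficient zero for every permutation with $\pi(d)\ne d$. Then $f$ is not $(d-1)$-representable.*

*Proof.* Let $K$ be generated over $\mathbb C(\mu)$ by the finitely many $e_b$ involved. The functions $e^{-c\mu^2/2}$ are linearly independent over $\mathbb C(\mu)$. Multiplying each by $c$ therefore defines a derivation $\delta_0$ of $K$ that commutes with $\partial$.

Suppose $g\in K$ and $g'=\sum c_be_b$ with constants $c_b$. If $c_b\ne0$, applying $\prod_{b'\ne b}(\delta_0-b')$ produces an elementary primitive of $e_b$. This contradicts Liouville's theorem on the error function.

Theorem 1 of [14] states that iterated integrals are linearly independent over a differential field containing their integrands, provided no nontrivial constant combination of the integrands has a primitive in that field. Thus the $I_{\mathbf b}$ are independent over $K$. They multiply by the shuffle rule.

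Extend $\delta_0$ by multiplying $I_{\mathbf b}$ by its mass. Let $\delta_b$ be the $K$-linear map that deletes a final letter $b$ and annihilates all other words. By the shuffle rule these maps are derivations. They commute with $\partial$ and satisfy $[\delta_b,\delta_0]=b\delta_b$.

They preserve the field generated over $K$ by the words of length at most $d$. This is a Picard–Vessiot field: for each word $c_1\cdots c_\ell$, the triangular matrix

$$M_{ij}=e_{c_1}\cdots e_{c_i}I_{c_{i+1}\cdots c_j}\qquad(0\le i\le j\le\ell)$$

satisfies $M_{ij}'=-(c_1+\dots+c_i)\mu M_{ij}+M_{i+1,j}$. Hence every $\delta_b$ belongs to $[\mathfrak g,\mathfrak g]$.

Now $\delta_{c_1}\cdots\delta_{c_d}f$ is the coefficient of $c_1\cdots c_d$. In the expansion of $[\delta_{b_1},[\dots,[\delta_{b_{d-1}},\delta_{b_d}]\dots]]$, only $\delta_{b_1}\cdots\delta_{b_d}$ has the $d$th factor last. So this bracket does not annihilate $f$, and Lemma 1 applies. ∎

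The last lemma is the local Picard–Lefschetz formula in the form needed below.

**Lemma 4.** *Let $B(z,t)$ be holomorphic near $(0,t_0)$. Let $H(t)$ be holomorphic, zero at $t_0$, and positive on the side considered. Then $\Pi_B=\int_{-\sqrt H}^{\sqrt H}B\,(H-z^2)^{-1/2}dz$ is holomorphic at $t_0$. For small fixed $r>0$, modulo functions holomorphic at $t_0$,*

$$\int_{\sqrt H}^r\frac{B(z,t)\,dz}{\sqrt{z^2-H}}\equiv-\frac{\Pi_B}{2\pi}\log H,\qquad \int_{-r}^r\frac{B(iy,t)\,dy}{\sqrt{y^2+H}}\equiv-\frac{\Pi_B}{\pi}\log H.$$

*Proof.* Substitute $z=(\zeta+H/\zeta)/2$. Symmetry under $\zeta\mapsto H/\zeta$ gives the Laurent expansion $B=B_0+\sum_{j\ge1}B_j(\zeta^j+(H/\zeta)^j)$, with coefficients holomorphic in $t$. Averaging over $|\zeta|=\sqrt H$ gives $\Pi_B=\pi B_0$.

Both integrands become $B\,d\zeta/\zeta$, which has the primitive

$$B_0\log\zeta+\sum_{j\ge1}B_j\big(\zeta^j-(H/\zeta)^j\big)/j.$$

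The first integral runs from $\sqrt H$ to $r+\sqrt{r^2-H}$. The second runs from $iH/s$ to $is$, where $s=r+\sqrt{r^2+H}$. The series vanishes at $\sqrt H$ and is holomorphic in $t$ at the other three endpoints. The logarithm gives the stated terms. ∎

## 11 Proof of Theorem 2

Theorem 1 gives the upper bound. Put $d=2\lceil k/2\rceil$, and rescale so that $\sigma_1=1$.

Call a set $S$ of variables $D+h_a\xi_{i_a}$ from the estimator's expression in (3) *admissible* if its sample indices are distinct and $|S|\le k$. Using $\chi^2=\chi$, (7) and (8),

$$E[\hat\epsilon^{\,k}]=\sum_{S\text{ admissible}}(-1)^{|S|}c_S\,E\Big[(\operatorname{sgn}D)^{|S|}\prod_{Y\in S}\operatorname{sgn}Y\Big],\qquad c_S>0. \tag{10}$$

Since $k<n_0,n_1$, the covariance matrix $C_S$ of the $h_a\xi_{i_a}$ is nonsingular. Let $J_S=\mathbf 1^TC_S^{-1}\mathbf 1$. By Lemma 2, the words of full length from $S$ have mass

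$$\mathbf 1^T(v\mathbf 1\mathbf 1^T+C_S)^{-1}\mathbf 1=\frac{J_S}{1+vJ_S}<\frac1v, \tag{11}$$

while those from $S\cup\{D\}$ have mass $1/v$.

Given $D=0$, all the other variables are centered. An ordering of $S\cup\{D\}$ therefore contributes only if $D$ is last. So the words of length $d$ and mass $1/v$ in (10) come from $d-1$ admissible variables followed by $D$. Their last letter is $1/[v(1+vJ_S)]$, and their other letters are successive differences of (11).

Suppose $S$ contains $r$ variables of class $c$, with multipliers $h_1,\dots,h_r$. Given their residuals, another residual of that class has mean $-(n_c-r)^{-1}\sum_a\xi_{i_a}$ and variance $4\sigma_c^2(1-1/(n_c-r))$. Adding a variable of class $c$ with multiplier $h$ therefore increases $J_S$ by

$$\frac{\big(h^{-1}+(n_c-r)^{-1}\sum_{a\le r}h_a^{-1}\big)^2}{4\sigma_c^2\,(1-1/(n_c-r))}. \tag{12}$$

All letters are thus rational functions of $\rho$. Discard the finitely many $\rho$ at which two different such functions agree. At the formal value $\rho=-n_0/n_1$ we have $v=0$. There every last letter has a pole, while every earlier letter is finite. Hence, among words of length $d$ and mass $1/v$, a last letter never occurs in an earlier position. By Lemma 3, it remains to find one such word with a nonzero coefficient.

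Let $\beta=1$ for resubstitution and $\beta=1+\gamma_0$ for leave-one-out. Take $d-1$ variables of class 0 with multiplier $\beta$, followed by $D$. The increments (12) are positive, so this defines a word. By (11), any sequence giving the same word has the same increments as functions of $\rho$.

Consider the first variable of a different type in such a sequence, preceded by $r\le n_0-2$ variables. If it has class 1, its increment is constant in $\rho$, whereas the required increment is a nonzero multiple of $1/\rho$. Otherwise it has class 0 and multiplier $-\gamma_0=-\beta/(2n_0-1)$. Equality of increments then requires

$$(2n_0-1)(n_0-r)-r=n_0,$$

which is impossible because $n_0-r\ge2$.

All contributions to the chosen word therefore come from identically distributed vectors. They have the same sign in (10), so the coefficient is nonzero. ∎

For $k=1$, a variable $D+h\xi_i$ with $\operatorname{Var}(h\xi_i)=x$ contributes the word

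$$\Big(\frac1{v+x},\ \frac{x}{v(v+x)}\Big). \tag{13}$$

The words for $x$ and $x'$ are reverses of each other exactly when $xx'=v^2$. In the exceptional case of Section 5, the two classes satisfy this equation and have equal coefficients. The identity $I_{ab}+I_{ba}=I_aI_b$ then leaves only univariate probabilities.

## 12 Proof of Theorem 3

It suffices to treat the squared RMS, and (5) gives the upper bound. Every pair of distinct variables in (5) is nonsingular, and $2\nu(Y,Y')=1-E[\operatorname{sgn}Y\operatorname{sgn}Y']$.

Write the variances of a pair as $v+x$ and $v+y$, and its covariance as $v-z$. By Lemma 2, its two-letter words have reciprocal mass $v+e$, where the *excess* is

$$e=\frac{xy-z^2}{x+y+2z}.$$

A test variable $T_c$ has $y=4\sigma_c^2$. Paired with $D$ or a training variable, it has $z=2\sigma_c^2/n_c$. Two test variables have $z=0$ within a class and $z=2v$ between classes.

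**Resubstitution.** Two training variables of class 0 have excess $(2-4/n_0)\sigma_0^2>0$. The other pairs within class 0 have excess $2\sigma_0^2$ or $(2-2/n_0-1/(2n_0^2))\sigma_0^2$. A pair containing a class-1 variable has excess at most $4\sigma_1^2$, since $e\le\min(x,y)$. By rationality in $\rho$, the first excess is shared by no other type of pair, apart from finitely many $\rho$.

Both orderings of such a pair give the same word $b_1b_2$, with the same sign. Here $b_2/b_1=(1-r)/(1+r)$, where $r$ is the correlation of the pair. It vanishes only when $v=4\sigma_0^2/n_0$. Otherwise the reversed word is absent, and Lemma 3 applies.

If $n_0=n_1=m$ and $\sigma_0=\sigma_1=1$, training pairs within either class give the same word with the same sign, and $r\ne0$. Their excess is $2-4/m$. The other excesses are $2$, $2-2/m$ and $2-2/m-1/(2m^2)$, so the argument still applies.

**Leave-one-out.** The pairs $(U_i,D)$, $(V_i,D)$ and $(U_i,V_i)$ have excess zero. By (7), their total contribution to (5) is $(1-1/n)E[\hat\epsilon^l]$. The remaining pairs have nonzero excess, apart from finitely many $\rho$:

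- For distinct training indices, $xy>z^2$ because $n_0,n_1\ge3$.
- For $T_c$ paired with $D$ or a training variable, zero excess means $x=\sigma_c^2/n_c^2$. But $x=0$ for $D$, and $x\ge\sigma_c^2/[n_c(n_c-1)]$ within class $c$. For a variable of the other class, the equality determines $\rho$.
- For two test variables, zero excess requires different classes and $v=2\sigma_0\sigma_1$.

Thus the two-letter words of mass $1/v$ are those of $(1-1/n)E[\hat\epsilon^l]$. Section 11, with $k=1$, verifies the hypothesis of Lemma 3.

If $n_0=n_1=m$ and $\sigma_0=\sigma_1=1$, none of the listed equalities holds. The only words of mass $1/v$ and length two are (13) with $x=(2m-1)^2/[m(m-1)]$ and with $x'=1/[m(m-1)]$. Since $v=2/m$, we have $x\ne x'$, $x\ne v$ and $xx'\ne v^2$. The first word is therefore present and its reverse is absent. ∎

## 13 Proof of Theorem 4

**An integral formula.** Each expected error is a positive combination of a class-0 and a class-1 probability. Each has the form $P(\sum_{j=1}^pU_jV_j<0)$, where the $(U_j,V_j)$ now denote independent centered Gaussian pairs, one for each feature.

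For a class-0 term and a feature with class-0 variance $\lambda$, write $\operatorname{Var}V=g$, $\operatorname{Var}U=g+4\kappa\lambda$ and $\operatorname{Cov}(U,V)=c$. Then $g=\lambda/m+(2-\lambda)/n_1$, with:

| Error | $m$ | $\kappa$ | $c$ |
|---|---|---|---|
| resubstitution | $n_0$ | $1-1/n_0$ | $g$ |
| actual | $n_0$ | $1$ | $g-2\lambda/m$ |
| leave-one-out | $n_0-1$ | $1$ | $g-2\lambda/m$ |

Put $\Delta=g(g+4\kappa\lambda)$ and $q(w)=\Delta-(w-c)^2$, with roots $x_\pm(\lambda)=c\pm\sqrt\Delta$. Let $q_j$ be this polynomial for feature $j$. Since $E[e^{-iUV/y}]=y\,q(iy)^{-1/2}$ for $y>0$, Fourier inversion [15] gives the class-0 probability

$$f_0(t)=\frac12+\frac1{2\pi i}\int_0^\infty y^{p-1}\Big[\prod_jq_j(iy)^{-1/2}-\prod_jq_j(-iy)^{-1/2}\Big]dy. \tag{14}$$

The class-1 terms have the same form. All terms are analytic wherever the covariance matrices of their pairs are positive definite.

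Each term satisfies a linear differential equation over $\mathbb C(t)$. To see this, let $h$ be the $t$-derivative of either half of the integrand. Then $h=O(y^{-2})$, and its logarithmic derivatives are rational. For such a function there are a nonzero operator $\mathcal L\in\mathbb C[t][\partial]$ and a rational $R(t,y)$ with $\mathcal Lh=\partial_y(Rh)$ [16]. Integration leaves boundary values algebraic in $t$, which proves the claim. Our linear combination $f$ therefore lies in a Picard–Vessiot field.

**The roots.** Below, primes denote derivatives in $\lambda$. The factor $g+4\kappa\lambda$ vanishes at

$$\lambda_*=-\frac{2/n_1}{4\kappa+g'}<0,\qquad g'=\frac1m-\frac1{n_1}.$$

The three values of $\lambda_*$ increase strictly down the table. Since $g(\lambda_*)=-4\kappa\lambda_*>0$, the zero of $\Delta$ is simple.

On $(\lambda_*,0]$ we have $s=\sqrt{g/(g+4\kappa\lambda)}\ge1$, and hence

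$$(\sqrt\Delta)'=\tfrac12\big[(4\kappa+g')s+g'/s\big]\ge2\kappa+g'>|c'|.$$

The last inequality follows from the table and $n_0,n_1\ge2$. Take $\tau$ so small that $x_+'>0>x_-'$ on $(\lambda_*,2\tau]$ in all three cases. The intervals $[x_-(\lambda),x_+(\lambda)]$ are then strictly nested, and shrink to $c_*=c(\lambda_*)$. Since $x_-(0)=0$, we have $c_*>0$.

For each error, the class-1 covariance matrices remain positive definite on $[\lambda_*,0]$. For resubstitution this follows from $g>0$ and $2-\lambda>0$. For the other errors, the condition is $(2-\lambda)/(m_1+1)+\lambda/n_0>0$, where $m_1$ is $n_1$ or $n_1-1$. It holds because $|\lambda_*|<1/n_1$ in these two cases.

**Two periods.** Among the errors with nonzero coefficient in $f$, choose the one with the largest $\lambda_*$. For $\lambda_*<t<\tau$, put $\omega=w^{p-1}\prod_j|q_j(w)|^{-1/2}dw$ and

$$\Pi=\int_{x_-(t)}^{x_+(t)}\omega,\qquad \widetilde\Pi=\int_{x_-(\tau)}^{x_-(t)}\omega+\int_{x_+(t)}^{x_+(\tau)}\omega.$$

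At $\lambda_*$ the middle interval collapses, and Lemma 4 applies with $H=\Delta(t)$. At $\tau$ each outer interval collapses, and Lemma 4 applies with $H$ its squared half-length, which has a double zero. Modulo holomorphic functions,

$$\begin{aligned}&\Pi\equiv0, &&\widetilde\Pi\equiv-\pi^{-1}\Pi\log(t-\lambda_*) &&\text{at }\lambda_*,\\ &\widetilde\Pi\equiv0, &&\Pi\equiv-\pi^{-1}\widetilde\Pi\log(\tau-t) &&\text{at }\tau.\end{aligned} \tag{15}$$

Moreover, $\Pi(\lambda_*)=\pi c_*^{p-1}\prod_{j\ge2}q_j(c_*)^{-1/2}\ne0$. So $\widetilde\Pi$ is unbounded at $\lambda_*$, and the two functions are linearly independent.

**Continuation of $f$.** Start at $t\in(0,\tau)$. For large fixed $y_0$, the part $y\ge y_0$ of (14) is holomorphic near $[\lambda_*,\tau]$. The rest of the integral is a combination, with nonzero constants, of the integrals of $w^{p-1}\prod_jq_j(w)^{-1/2}dw$ from $0$ to $iy_0$ and from $0$ to $-iy_0$.

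Deform the first path so that it leaves 0 through the lower half-plane, crosses the real axis vertically at $c_*$, and then stays in the upper half-plane. This is allowed because $[0,c_*]$ lies strictly between the roots of every $q_j$.

Now decrease $t$ to $\lambda_*$, passing below $t=0$ on a small semicircle. On the semicircle, $x_-(t)$ passes above $w=0$ and $x_+(t)$ stays near $x_+(0)>c_*$. Elsewhere the roots are real and differ from $0$ and $c_*$. No root meets either path before $t=\lambda_*$, so the integrals continue $f_0$ analytically.

At $\lambda_*$, only the short vertical segment through $c_*$ contributes a singularity. Moving it to pass through $c(t)$ changes the integral by a holomorphic function. The second formula of Lemma 4 then gives

$$f_0\equiv C\,\Pi\log(t-\lambda_*),\qquad C\ne0. \tag{16}$$

The same construction continues the other class-0 terms holomorphically to this point, because their own values of $\lambda_*$ are smaller. The class-1 terms are holomorphic there as well. Thus (16) also holds for $f$, with another nonzero constant.

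**The contradiction.** By (16), continuation around $\lambda_*$ puts $\Pi$ in the linear span of $Gf$. By (15), continuation around $\tau$ then puts $\widetilde\Pi$ in that span. On the plane spanned by $\Pi$ and $\widetilde\Pi$, the two loops act by

$$\begin{pmatrix}1&-2i\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\-2i&1\end{pmatrix}.$$

These matrices generate a Zariski-dense subgroup of $SL_2(\mathbb C)$. Hence a subalgebra of $\mathfrak g$ preserves the plane and acts on it as $\mathfrak{sl}_2$. Since $[\mathfrak{sl}_2,\mathfrak{sl}_2]=\mathfrak{sl}_2$, there are nested brackets of commutators of every length that act nontrivially. By Lemma 1, $f$ is not $d$-representable for any $d$.

Finally, if the RMS and the deviation variance were representable on a common interval, then $\mathrm{Bias}=\pm(\mathrm{RMS}^2-\mathrm{Var}_d)^{1/2}$ would be representable on a subinterval. ∎
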